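# On Threshold Functions with Prescribed Minimal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal weight size of a linear threshold function is the least possible sum of the absolute values of its integer weights. Bohossian and Bruck showed that every even number between $n$ and about $2^{n/2}$ is the minimal weight size of a function of $n$ variables. We remove the parity condition and, for large $n$, extend the range almost to the largest possible size. If a conference matrix of order $m$ exists, as it does whenever $m-1$ is an odd prime power, then every positive integer up to $m^{2m-13}$ is the minimal weight size of a function of $4m+O(1)$ variables. For this range the number of variables is optimal up to the additive constant. Hence, for infinitely many $n$, all sizes occur up to a polynomial factor below the maximum. For all large $n$, they occur up to a factor $\exp(O(n^{0.525}\log n))$ below it.

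## 1 Introduction

An artificial neuron forms a weighted sum of its inputs and reports the sign. The cost of building one depends on how large its weights have to be, so it is natural to classify functions by the total weight they require. The largest possible requirement is fairly well understood. This paper asks which smaller values actually occur.

### 1.1 Linear Threshold Gate

We study one gate with binary inputs and integer weights, in the model of [Bohossian 95].

**Definition 1** (Linear Threshold Function)
A vector $w\in\mathbb Z^n$ *implements* the function $f:\{-1,1\}^n\to\{-1,1\}$ given by $f(x)=\operatorname{sgn}(w\cdot x)$, where $\operatorname{sgn}(0)=1$. Such an $f$ is a linear threshold function of $n$ variables. Zero weights are allowed.

### 1.2 Motivation

Throughout, $\|w\|=\sum_i|w_i|$ is the *size* of $w$.

**Definition 2** (Minimal Weight Size)
$S[f]$ is the least size of a vector implementing $f$, and a vector attaining it is *minimal*. We write $M(n)$ for the largest $S[f]$ among functions of $n$ variables.

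A classical argument [Muroga 71], recalled in Lemma 3, gives $M(n)\le 7\sqrt{n+1}\,(n/4)^{n/2}$. Weights of size $(n/4)^{n/2}2^{-o(n)}$ can be necessary when $n$ is a power of two [Håstad 94], and $M(n)=n^{(1/2+o(1))n}$ for all $n$ [Alon 97]. These results do not say which values $S[f]$ takes. Bohossian and Bruck showed that it takes every even value from $n$ to about $2^{n/2}$ [Bohossian 95]; see also [Bohossian 03].

The closest later work we know concerns binary linear systems. For $h=2(q+1)$ with $q$ an odd prime, [arXiv 26a, Lemma 4.1] constructs $h$ equations whose primitive integer solution has a coordinate of order at least $(h/4)^{h/2}$. Lemma 5.1 of that paper prescribes the sum of the negative coordinates by adding $O(\log h)$ unknowns. Its Theorem 5.2 realizes any denominator with $R+O(R^{0.525})$ unknowns, where $R$ is the number that Hadamard's inequality calls for. Systems with a prescribed coordinate also appear in [arXiv 26b, Lemma 6.8].

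Such encodings leave two obstacles for threshold functions. One variable is worth a factor of about $\sqrt n$, so logarithmically many extra variables cost a factor $n^{\Theta(\log n)}$. Moreover, a function whose weights are pinned down by equations has even size, as Example 1 explains.

We overcome both obstacles. If a conference matrix of order $m$ exists, then $4m+O(1)$ variables realize every size up to $m^{2m-13}$, odd or even. So, for infinitely many $n$, every positive integer up to $M(n)/n^{O(1)}$ is a minimal weight size. For general large $n$ we lose a factor $\exp(O(n^{0.525}\log n))$, which comes from gaps between primes, as in [arXiv 26a]. Our constants are large, and we claim no improvement for small $n$.

### 1.3 Approach

Following [Bohossian 95], a *root* of $w$ is a vector $x\in\{-1,1\}^n$ with $x\cdot w=0$. All vectors implementing the same function have the same roots.

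**Example 1** (Roots and Parity)
The roots of $(1,1,1,1)$ force the four weights to be equal. A vector with a root has even size, however, so roots cannot certify an odd size. For instance, $(1,1,1)$ has no root, and the non-proportional vector $(2,2,3)$ implements the same function.

We therefore strengthen the rank condition of [Bohossian 95] to a quantitative one: a vector that is nearly orthogonal to the roots of $w$ must be nearly proportional to $w$. This certifies sizes of both parities.

To obtain large weights, we use a conference matrix of order $m$ to force two geometric progressions of ratio $m-1$ on $4m$ variables. We then reserve $O(\log m)$ of these same variables to encode the target size. Each encoding step still multiplies by about $m/2$. It thus costs a factor of about two, and all the steps together cost only a polynomial factor.

### 1.4 Organization

Section 2 develops the minimality criterion, the basic weight vectors and the encoding. Section 3 proves the main theorem and compares it with the upper bound. Section 4 lists open questions.

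## 2 Construction of Rigid Weight Vectors

### 2.1 Mathematical setting

The values $f(x)$ and $f(-x)$ together tell whether the weighted sum at $x$ is zero, positive or negative. Hence, if $u$ and $w$ implement the same function, then for all $x\in\{-1,1\}^n$,

$$x\cdot w=0\ \Rightarrow\ x\cdot u=0,\qquad x\cdot w>0\ \Rightarrow\ x\cdot u\ge1.\tag{1}$$

**Lemma 3** (Upper Bound)
For $n\ge2$, $M(n)\le 2^{2-n}(n+1)^{(n+1)/2}\le7\sqrt{n+1}\,(n/4)^{n/2}$.

**Proof.** Let $w$ implement $f$. The real solutions of (1) form a non-empty polyhedron containing no line. It has a vertex $u=B^{-1}y$, where $B$ is an invertible sign matrix and $y\in\{0,1\}^n$. The cofactors of $B$ are divisible by $2^{n-2}$, so $2^{2-n}|\det B|\,u$ is integral and implements $f$. If $\sigma$ is the vector of signs of $u$, the size of this vector is
$$2^{2-n}\left|\det\begin{pmatrix}B&y\\ \sigma^T&0\end{pmatrix}\right|.$$
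Apply Hadamard's inequality. $\square$

**Definition 4** (Rigid Vector)
Let $w\in\mathbb Z^n$ have a root and satisfy $w_1=1$. Let $H$ be a finite set of integer vectors orthogonal to $w$. For $u\in\mathbb R^n$, let $\varepsilon(u)$ be the maximum of $|x\cdot u|$ as $x$ ranges over the roots of $w$ and the members of $H$. We call $w$ *$(A,H)$-rigid* if
$$\|u-u_1w\|\le A\,\|w\|\,\varepsilon(u)\qquad\text{for all }u\in\mathbb R^n.$$
When $H$ is empty, we call $w$ *$A$-rigid*.

Neither side of this inequality changes when a multiple of $w$ is added to $u$.

**Lemma 5** (Minimality)
Let $w$ be $A$-rigid, and let $\kappa\ge A+1$ and $r\ge2\kappa$ be integers. Then $w^*=(\kappa w,1,\dots,1)$, with $r$ ones, is minimal.

**Proof.** Let $(u,y)\in\mathbb Z^n\times\mathbb Z^r$ implement the same function as $w^*$, and let $t$ be the mean of the entries of $y$. The conditions (1) for $w^*$ are convex and symmetric in the last $r$ coordinates, so $(u,t,\dots,t)$ satisfies them too. Take a root $x$ of $w$ with $x_1=-1$, and flip its first entry to get $x'$. Then $x'\cdot w=2$.

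Suppose $r$ is odd. Extend any root $\rho$ of $w$, or its negative, by $r$ signs with sum $1$. By (1), $\pm\rho\cdot u+t\ge1$, so $0\le\varepsilon(u)\le t-1$. Next extend $x'$ by signs with sum $1-2\kappa$. This gives
$$x\cdot u+2u_1-(2\kappa-1)t\ge1.$$
Since $x\cdot u\le t-1$, we get $u_1\ge\kappa+(\kappa-1)(t-1)$.

Suppose $r$ is even. Extending the roots of $w$ by signs with sum $0$ shows that $\varepsilon(u)=0$. Flipping one of the last $r$ entries of such an input from $-1$ to $1$ shows that each integer $y_j$ is positive. Extending $x'$ by signs with sum $-2\kappa$ gives $u_1=\kappa t$.

In both cases $t\ge1$ and $u_1\ge\kappa+A\varepsilon(u)$. Therefore $\|y\|\ge r$ and
$$\|u\|\ge u_1\|w\|-A\|w\|\varepsilon(u)\ge\kappa\|w\|.\qquad\square$$

With a bounded number of new coordinates, we can dispense with $H$ and also fix the size exactly.

**Lemma 6** (Completion)
For all positive integers $A,D$ there are positive integers $A',\lambda$ with the following property. Let $w\in\mathbb Z^n$ be $(A,H)$-rigid, where $H$ consists of at most $D$ vectors with entries in $[-D,D]$. Suppose that some coordinate of $w$ equals $X>0$ and that $\|w\|\le DX$. Then there is an $A'$-rigid vector with at most $n+A'$ coordinates and size exactly $\lambda X$.

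**Proof.** We use one operation repeatedly. Given a sign vector $x$, put $g=x\cdot w/2$ and append the *twin* $(g,g)$ to $w$. The number $g$ is an integer because $w$ has a root. The new vector $w'$ has size at most $2\|w\|$. Pad the members of $H$ with zeros.

We claim that $w'$ is $(2A+1,H)$-rigid. Let $u'=(u,\alpha,\beta)$ with $u_1=0$, and put $\varepsilon=\varepsilon(u')$. The roots of $w'$ include $(x,-1,-1)$, as well as $(\rho,1,-1)$ and $(\rho,-1,1)$ for each root $\rho$ of $w$. Hence
$$\varepsilon(u)\le\varepsilon,\qquad|\alpha-\beta|\le\varepsilon,\qquad|\alpha+\beta|\le\|u\|+\varepsilon.$$
So $\|u'\|\le2\|u\|+\varepsilon\le(2A+1)\|w'\|\varepsilon$, which proves the claim.

Now proceed in three stages, extending sign vectors by $(1,-1)$ on earlier twins when necessary.

1. For each $h\in H$, write $2h=x^1+\dots+x^{2D}$ with sign vectors $x^j$, and append the twins with values $g_j=x^j\cdot w/2$. The resulting vector $v$ has size at most $NX$, where $N=4^{D^2}D$.
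2. Append $N$ twins $(X,X)$. The required sign vector comes from a root by flipping its entry at the coordinate $X$ from $-1$ to $1$.
3. Append the twin with value $NX-\|v\|/2\ge0$. The required sign vector has the signs of $-v$ on $v$, and is $1$ on the $2N$ coordinates of stage 2.

The final size is $4NX$. At most $2D^2+N+1$ twins were appended, so the final vector is $(A'',H)$-rigid for some $A''$ depending only on $A$ and $D$.

It remains to remove $H$. Fix $h\in H$, let $\tau_j$ be the indicator vector of its $j$th twin, and put $\tau=\sum_j\tau_j$. Pad the $x^j$ and a root $\rho$ of $w$ with zeros. Since $\sum_jg_j=h\cdot w=0$, the vectors $x^j-\tau_j$ and $\tau\pm\rho$ are orthogonal to the final vector. Each is the average of two roots, obtained by filling all its unused twins with $(1,-1)$ or all with $(-1,1)$. Finally,
$$2h=\sum_j(x^j-\tau_j)+\tfrac12(\tau+\rho)+\tfrac12(\tau-\rho).$$
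Thus deleting $H$ decreases $\varepsilon(u)$ by a factor of at most $D+1$. $\square$

### 2.2 Weight vectors from conference matrices

A *conference matrix* of order $m\ge2$ is a matrix $C$ with zero diagonal, entries $\pm1$ elsewhere, and
$$CC^T=C^TC=qI,\qquad q=m-1.$$
Orthogonality of two rows forces $m$ to be even. Such a matrix exists whenever $q$ is an odd prime power [Paley 33].

We pair the weights and work with their sums and differences. This device goes back to Paley's construction of Hadamard matrices, and is also used in [arXiv 26a].

**Definition 7** (Core)
For $p,p'\in\mathbb Z^m$, put $P=Cp$ and $P'=Cp'$. The *core* of $(p,p')$ is the vector of $4m$ weights that consists, for $1\le a\le m$, of a left pair and a right pair,
$$(P_a+p'_a,\ P_a-p'_a)\qquad\text{and}\qquad(P'_a+p_a,\ P'_a-p_a).$$

For $u\in\mathbb R^{4m}$, let $\tilde P_a,\tilde p'_a$ be the half-sum and half-difference of its $a$th left pair. Define $\tilde P'_a,\tilde p_a$ from its $a$th right pair in the same way.

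**Lemma 8** (Relations Forced by Roots)
Every core has a root. If $|x\cdot u|\le\varepsilon$ for all its roots $x$, then the following hold.

(a) For all $a$, $|\tilde P_a-(C\tilde p)_a|\le\varepsilon$. Consequently $|(C^T\tilde P)_a-q\tilde p_a|\le q\varepsilon$.

(b) If $p_b=qp_a$ and $p'_a=qp'_b$, where $a=b$ is allowed, then
$$|q\tilde p_a-\tilde p_b|\le m\varepsilon,\qquad|q\tilde p'_b-\tilde p'_a|\le m\varepsilon.$$

(c) If $2\beta\in\{\pm q\pm1\}$, $a\notin J$ and $\beta p_a+\sum_{b\in J}C_{ab}p_b=0$, then
$$\Big|\beta\tilde p_a+\sum_{b\in J}C_{ab}\tilde p_b\Big|\le m\varepsilon.$$

Parts (a) and (c) also hold for the primed variables.

**Proof.** Left pair $a$ carries the symbols $P_a,p'_a$, and right pair $a$ carries $P'_a,p_a$. Call a signed sum of symbols *full* if it uses exactly one symbol from every pair. Twice a full sum is the inner product with a sign vector. So a full sum that vanishes on the core gives a root, and has absolute value at most $\varepsilon$ on $u$.

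Suppose two vanishing signed sums together use exactly one symbol from every pair. Then their sum and difference are full, so each of the two has absolute value at most $\varepsilon$ on $u$.

(a) Apply this to $P_a-(Cp)_a$ and $P'_a-(Cp')_a$. The first uses left pair $a$ and all right pairs except $a$. The second uses the remaining pairs. In particular, roots exist.

(b) Apply it to $(C^TP)_a-p_b$ and $(C^TP')_b-p'_a$. The first uses all left pairs except $a$, and right pair $b$. The second uses the remaining pairs. Both vanish by hypothesis. Now use (a).

(c) Write $2\beta=\tau q+\tau'$ with $\tau,\tau'\in\{-1,1\}$. The sum
$$\tau(C^TP)_a+P_a+\tau'p_a+\sum_{b\in J}C_{ab}p_b-\sum_{b\notin J}C_{ab}p_b$$
is full. On the core it equals $2(\beta p_a+\sum_{b\in J}C_{ab}p_b)=0$. By (a), its value on $u$ is within $m\varepsilon$ of $2(\beta\tilde p_a+\sum_{b\in J}C_{ab}\tilde p_b)$. The bound follows, and the primed statements follow by symmetry. $\square$

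**Example 2** (Two Opposite Progressions)
Take
$$C=\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix},\qquad p=(1,3,9,27),\qquad p'=(27,9,3,1).$$
Then $P=(39,-19,23,-7)$ and $P'=(13,-25,-35,-21)$. The sums $-P_2-P_3-P_4-p_2$ and $P'_1-P'_3+P'_4-p'_1$ vanish, and together they use each pair once. With (a), they force $p_2=3p_1$ and $p'_1=3p'_2$. The other steps of the two progressions are forced in the same way.

### 2.3 Encoding an integer

From now on, "large" means larger than an absolute constant, and all $O$-constants are absolute. Let $m$ be large, and set
$$k=2\lceil\log_2q\rceil,\qquad\beta_i=\frac{q+(-1)^i}{2},\qquad\Pi=\beta_0\cdots\beta_{k-1}=\Big(\frac{q^2-1}{4}\Big)^{k/2}.$$
Then $\gcd(\Pi,q)=1$ and $q^{k-2}/5\le\Pi\le q^k$.

The *height* of a polynomial is the largest absolute value of its coefficients. A *residue polynomial* is a polynomial $e$ of degree at most $m/8$ with coefficients in $\{0,\dots,16\}$. It satisfies $0\le e(q)\le32q^{m/8}$.

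Every residue class modulo $q-1$, and every class modulo $q+1$, contains such a value $e(q)$. Indeed, $q^2\equiv1$ for both moduli, and more than $m/16$ even exponents are available.

**Lemma 9** (Lower Digits)
Let $\ell\ge m/4$ be an integer, and let signs $\sigma_{ij}$ be given for $0\le i<k$ and $0\le j\le\ell$. Let $Y$ be an integer with $|Y|\le q^{\ell-2}$. Then there are digits $\delta_{ij}\in\{0,\sigma_{ij}\}$ and integers $E_0,\dots,E_\ell\in[-70,70]$ such that, for every real $y_0$, the recurrence
$$y_{i+1}=\beta_iy_i+\sum_j\delta_{ij}q^j$$
gives $y_k+\sum_jE_jq^j=\Pi y_0+Y$.

**Proof.** By linearity we may take $y_0=0$. Put $Y_k=Y$. For $i=k-1,\dots,0$, choose a residue polynomial $e_i$ with $e_i(q)\equiv Y_{i+1}\pmod{2\beta_i}$, and put
$$Y_i=\frac{Y_{i+1}-e_i(q)}{\beta_i}.$$
Then $Y_0$ is an even integer, and
$$|Y_0|\le|Y|/\Pi+32kq^{m/8}<q^{\ell-k+1}.$$
Expansion in base $q$ gives $Y_0=2d_0(q)$ for an integer polynomial $d_0(z)$ of degree at most $\ell-k$ and height less than $q$.

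Define integer polynomials $d_1,\dots,d_k$ by
$$2d_{i+1}=(z+(-1)^i)\,d_i+e_i-\delta_i,\qquad\delta_i(z)=\sum_j\delta_{ij}z^j.$$
Here $\delta_{ij}=\sigma_{ij}$ if the coefficient of $z^j$ in $(z+(-1)^i)d_i+e_i$ is odd, and $\delta_{ij}=0$ otherwise. By induction $\deg d_i\le\ell-k+i$, so only exponents $j\le\ell$ occur. Also by induction, $Y_i-y_i=2d_i(q)$.

The polynomial $\theta_i=(e_i-\delta_i)/2$ has height at most $17/2$, and
$$d_{i+2}=\frac{z^2-1}{4}\,d_i+\frac{z+(-1)^{i+1}}{2}\,\theta_i+\theta_{i+1}.$$
So the height of $d_{i+2}$ is at most half that of $d_i$, plus $17$. Hence $d_k$ has height at most $2^{-k/2}q+34\le35$. Take the $E_j$ to be the coefficients of $2d_k$. $\square$

Lemma 9 corrects an error exactly, provided that the starting value $y_0$ is accurate enough. The next lemma supplies such a value using only two relations. Its first step is the pigeonhole argument of Siegel's lemma.

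**Lemma 10** (Leading Digits)
Let $K\subset\{1,\dots,m\}$ have $k+1$ elements. The other indices can be listed as $*,a_0,a_1,\dots,a_{m-k-3}$ so that the following holds. Let $m/4\le\ell\le m-k-3$, and put
$$\phi(\xi)=\sum_{j=0}^{\ell}(C^T\xi)_{a_j}\,q^{-j}.$$
For every $\zeta\in[0,1]$ there are $\xi,\eta\in\{-1,0,1\}^m$ such that $C^T\xi$ vanishes on $K\cup\{*\}$, $C^T\eta$ vanishes on $K$, and
$$\big|(C^T\eta)_*\,\phi(\xi)+\phi(\eta)-\zeta\big|\le q^{-2k-3}.$$

**Proof.** Put $L=2k+4$, $t=\lfloor q^{1/20}\rfloor$ and $h=\lfloor m/((L+2)t)\rfloor$. To each $j=-1,0,\dots,L$ assign $h$ subsets of $\{1,\dots,m\}$ with $t$ elements, called cells, all the cells being disjoint. We choose $a_{-1}=*,a_0,\dots,a_L$ in turn.

At step $j$, let $F_j=K\cup\{a_i:i<j\}$. Since $|F_j|=O(\log q)$, we have $2^t>(2t+1)^{|F_j|}$. Thus each cell assigned to $j$ supports two distinct zero-one vectors whose images under $C^T$ agree on $F_j$. Let $v$ be their difference.

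The vector $C^Tv$ vanishes on $F_j$. Its entries have absolute value at most $t$, and their squares sum to at least $q$. It therefore has at least $q/t^2$ non-zero entries. By averaging, there is an index $a_j\notin F_j$ at which $C^Tv$ is non-zero for at least $hq/(t^2m)\ge q^{3/4}$ of the cells. Let $\Xi_j$ consist of these vectors $v$, with signs chosen so that $(C^Tv)_{a_j}\ge1$. After step $L$, list the remaining indices in any order.

For $j\ge0$ and $v\in\Xi_j$, the terms of $\phi(v)$ after the $j$th contribute at most $tq^{-j}/(q-1)$ in absolute value. Hence
$$\tfrac12q^{-j}\le\phi(v)\le2t\,q^{-j}.$$
Let $\eta_0$ be a sum of $\lceil\sqrt q\,\rceil$ members of $\Xi_{-1}$, and put $\mu=(C^T\eta_0)_*$. Then $\sqrt q\le\mu\le2t\sqrt q$ and $|\phi(\eta_0)|\le4t\sqrt q$.

Consider the scales
$$\mu,\quad1,\quad\mu q^{-1},\quad q^{-1},\quad\dots,\quad\mu q^{-L},\quad q^{-L}.$$
Each is at most $2t\sqrt q$ times the next. At each scale $\sigma$ we have at least $q^{3/4}$ numbers in $[\sigma/2,2t\sigma]$, namely the $\mu\phi(v)$ or the $\phi(v)$ with $v\in\Xi_j$.

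Start with the remainder $R=\zeta-\phi(\eta_0)$, which satisfies $|R|\le q^{3/4}\mu/2$, and go through the scales in order. At scale $\sigma$, as long as $|R|>2t\sigma$, move $R$ towards zero by an unused number of that scale. If $|R|\le q^{3/4}\sigma/2$ on entry, the supply suffices. The same condition then holds at the next scale, because $4t^2\sqrt q\le q^{3/4}/2$. At the end, $|R|\le2tq^{-L}\le q^{-2k-3}$.

Let $\xi$ be the signed sum of the vectors used at the scales $\mu q^{-j}$. Let $\eta$ be $\eta_0$ plus the signed sum of those used at the scales $q^{-j}$. Since the cells are disjoint, both have entries in $\{-1,0,1\}$. The vanishing conditions hold by the choice of the $F_j$, and $(C^T\eta)_*=\mu$. $\square$

## 3 The Main Result

**Theorem 11** (Main Result)
There is an absolute constant $c$ with the following property. Suppose that a conference matrix of order $m$ exists, for example that $m-1$ is an odd prime power. Then, for all integers $s$ and $n$ with

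1. $1\le s\le m^{2m-13}$,
2. $n\ge4m+c$,

some linear threshold function $f$ of $n$ variables has $S[f]=s$.

**Proof.** First let $m$ be large, and let $X$ be an integer with
$$q^{2m/3}\le X\le q^{2m-12}.\tag{2}$$
We build a vector of $4m+4$ weights, one of them equal to $X$, to which Lemma 6 applies with absolute constants. Fix a set of $k+1$ indices $K=\{b_0,\dots,b_k\}$, and list the others as in Lemma 10.

CONSTRUCTION.

1. Write $X=(q-1)V+e(q)$, where $V$ is an integer and $e(z)=\sum_je_jz^j$ is a residue polynomial. Then $X/(2q)\le V\le X/(q-1)$. Let $\ell$ be the least integer with $V\le\Pi^2q^{2\ell-2}$, and put $T=q^{2\ell-2}$ and $G=q^{\ell-2}$. By (2), the bounds on $\Pi$ and the choice of $\ell$,
$$m/4\le\ell\le m-k-3,\qquad T<q^2V/\Pi^2\le V/q^3.$$

2. Set $p_{a_j}=Tq^{-j}$ and $p'_{a_j}=q^j$ for $0\le j\le\ell$. Set $p_{a_j}=p'_{a_j}=0$ for $j>\ell$. Note that $p_{a_{\ell-j}}=Gq^j$.

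3. Apply Lemma 10 with $\zeta=V/(\Pi^2T)$, and define the integers
$$p_*=T\phi(\xi),\qquad Z=(C^T\eta)_*\,p_*+T\phi(\eta).$$
Then $|V-\Pi^2Z|\le T/q^3=Gq^{\ell-3}$. Whatever values $p$ later takes on $K$, the vector $P=Cp$ satisfies $\xi\cdot P=p_*$ and $\eta\cdot P=Z$.

4. Since $\gcd(\Pi,G)=1$, there are integers $Y,Y'$ with
$$V=\Pi^2Z+\Pi Y'+GY,\qquad0\le Y'<G.$$
Here $|Y|\le q^{\ell-3}+\Pi$, so both $|Y|$ and $|Y'|$ are at most $q^{\ell-2}$.

5. Apply Lemma 9 to $Y'$ with the signs $-C_{b_i,b_{i+1}}C_{b_i,a_j}$, obtaining $\delta'_{ij}$ and $E'_j$. Apply it to $Y$ with the signs $-C_{b_i,b_{i+1}}C_{b_i,a_{\ell-j}}$, obtaining $\delta_{ij}$ and $E_j$. For $0\le i<k$, define
$$p'_{b_0}=Z,\qquad p'_{b_{i+1}}=\beta_ip'_{b_i}+\sum_j\delta'_{ij}\,p'_{a_j},\tag{3}$$
$$p_{b_0}=p'_{b_k}+\sum_jE'_j\,p'_{a_j},\qquad p_{b_{i+1}}=\beta_ip_{b_i}+\sum_j\delta_{ij}\,p_{a_{\ell-j}}.\tag{4}$$
Finally set $p'_*=p_{b_k}+\sum_jE_j\,p_{a_{\ell-j}}$. Lemma 9 gives $p_{b_0}=\Pi Z+Y'$. Applied to $y_i=p_{b_i}/G$, it then gives $p'_*=\Pi p_{b_0}+GY=V$.

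6. Let $w$ consist of $(1,1,X,X)$ followed by the core of $(p,p')$.

SIZE. The entries defined in step 2 sum to at most $4T$, and $|p_*|\le2mT$. Now read (4) and (3) backwards. Each sum involving $\delta$ or $\delta'$ is at most $2T$ in absolute value, and each sum involving $E$ or $E'$ is at most $140T$. Since $T\le V/q^3$, we get $|p_{b_k}|=O(V)$, while all the other $p_{b_i}$ and all the $p'_{b_i}$ are $O(V/q)$. Hence $\|p\|+\|p'\|=O(V)$, and
$$\|w\|\le2+2X+2m(\|p\|+\|p'\|)=O(X).$$

RIGIDITY. The vector $w$ satisfies seven linear relations:

- (R1) $w_1=p'_{a_0}$;
- (R2) $p'_{a_{\ell-2}}=p_{a_\ell}$;
- (R3) $p_*=\xi\cdot P$;
- (R4) $p'_{b_0}=\eta\cdot P$;
- (R5) $p_{b_0}=p'_{b_k}+\sum_jE'_j\,p'_{a_j}$;
- (R6) $p'_*=p_{b_k}+\sum_jE_j\,p_{a_{\ell-j}}$;
- (R7) $w_3=(C^TP')_*-p'_*+\sum_je_j\,p'_{a_j}$.

Write each core symbol as the half-sum or half-difference of its pair, and multiply each relation by two. This gives a set $H$ of seven integer vectors orthogonal to $w$, with entries in $[-140,140]$. We claim that $w$ is $(5,H)$-rigid.

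Let $u\in\mathbb R^{4m+4}$ and $\varepsilon=\varepsilon(u)$. A root of the core becomes a root of $w$ when $\pm(1,-1)$ is placed on each of the first two pairs. So $|u_1-u_2|\le\varepsilon$ and $|u_3-u_4|\le\varepsilon$, and Lemma 8 applies to the last $4m$ coordinates of $u$. After subtracting a multiple of $w$, we may assume that $\tilde p_{a_0}=0$.

For $0\le j<\ell$, Lemma 8(b) with $(a,b)=(a_{j+1},a_j)$ gives
$$|\tilde p_{a_{j+1}}|\le\frac{|\tilde p_{a_j}|+m\varepsilon}{q},\qquad|\tilde p'_{a_j}|\le\frac{|\tilde p'_{a_{j+1}}|+m\varepsilon}{q}.$$
The first inequality yields $|\tilde p_{a_j}|\le2\varepsilon$ for $0\le j\le\ell$. Then (R2) and the second yield $|\tilde p'_{a_j}|\le3\varepsilon$ for $0\le j\le\ell-2$. By (R1),
$$|u_1|\le4\varepsilon.\tag{5}$$
For $j>\ell$, Lemma 8(b) with $a=b=a_j$ gives $|\tilde p_{a_j}|,|\tilde p'_{a_j}|\le2\varepsilon$.

Now take the following $2k+7$ quantities in order:
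$$\tilde p'_{a_{\ell-1}},\ \tilde p'_{a_\ell},\ \tilde p_*,\ \tilde p'_{b_0},\dots,\tilde p'_{b_k},\ \tilde p_{b_0},\dots,\tilde p_{b_k},\ \tilde p'_*,\ u_3.$$
Each is within $2m\varepsilon$ of a linear combination of quantities already bounded, whose coefficients have absolute sum at most $q^3$. The reasons are as follows.

- For the first two, use Lemma 8(b).
- For $\tilde p_*$ and $\tilde p'_{b_0}$, use (R3) and (R4), and replace $\tilde P$ by $C\tilde p$ through Lemma 8(a). Only earlier quantities appear, because $C^T\xi$ vanishes on $K\cup\{*\}$ and $C^T\eta$ vanishes on $K$.
- For $\tilde p'_{b_{i+1}}$ and $\tilde p_{b_{i+1}}$, move all terms of the recurrence in (3) or (4) to the left and multiply by $C_{b_i,b_{i+1}}$. By the choice of signs in step 5, Lemma 8(c) applies with $a=b_i$ and $\beta=-C_{b_i,b_{i+1}}\beta_i$.
- For $\tilde p_{b_0}$ and $\tilde p'_*$, use (R5) and (R6).
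- For $u_3$, use (R7) and Lemma 8(a).

All these quantities are therefore at most $q^{O(k)}\varepsilon$ in absolute value. Lemma 8(a) bounds $\tilde P$ and $\tilde P'$ likewise. Since $k=O(\log q)$, (2) gives
$$\|u\|\le q^{O(k)}\varepsilon\le X\varepsilon\le\|w\|\varepsilon.$$
With (5), we obtain $\|u-u_1w\|\le5\|w\|\varepsilon$, as claimed.

MINIMALITY. By Lemma 6, there are absolute constants $A'$ and $\lambda$ such that every $X$ in the range (2) yields an $A'$-rigid vector of size $\lambda X$ with $4m+O(1)$ coordinates. Put $\kappa=A'+1$.

Given $m^{3m/4}\le s\le m^{2m-13}$, write
$$s=\kappa\lambda X+r,\qquad2\kappa\le r<2\kappa+\kappa\lambda.$$
For large $m$ this $X$ satisfies (2); the upper bound uses $(m/q)^{2m-12}<8$. Lemma 5 now gives a minimal vector of size exactly $s$ with $4m+O(1)$ coordinates.

REMAINING CASES. Adding an irrelevant variable does not change $S[f]$. Indeed, if $u\cdot x+y$ and $u\cdot x-y$ have the same value of $\operatorname{sgn}$, then so does $u\cdot x$. It is thus enough to use at most $4m+c$ variables.

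We induct on $m$. For bounded $m$ the size $s$ is bounded, and $\operatorname{sgn}(x_1+\dots+x_s)$ has minimal weight size $s$ because it depends on all its variables. A large enough $c$ covers these cases.

For large $m$, only the sizes $s<m^{3m/4}$ remain. Bertrand's postulate and Paley's construction give a conference matrix of order $m'$ with $m/2<m'<m$. Since
$$(m')^{2m'-13}\ge(m/2)^{m-13}\ge m^{3m/4},$$
the induction hypothesis covers these sizes with at most $4m'+c$ variables. $\square$

We now compare the theorem with the upper bound. Let $I(n)$ be the largest integer such that each of $1,2,\dots,I(n)$ is the minimal weight size of a function of $n$ variables. Clearly $I(n)\le M(n)$.

**Corollary 12** (Sharpness)

(a) For $m>196$, no function of at most $4m-28$ variables has $S[f]\ge m^{2m-13}$. Thus condition 2 of Theorem 11 is optimal up to the value of $c$.

(b) If $n=4m+c$ and a conference matrix of order $m$ exists, then $I(n)\ge M(n)/n^{O(1)}$. This holds for infinitely many $n$.

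(c) For all large $n$, $I(n)\ge M(n)\exp(-O(n^{0.525}\log n))$.

**Proof.** (a) Lemma 3 gives $M(4m-28)\le14\sqrt m\,m^{2m-14}<m^{2m-13}$, and $M$ is non-decreasing.

(b) Lemma 3 gives $M(4m+c)\le m^{2m+O(1)}$, while Theorem 11 gives $I(4m+c)\ge m^{2m-13}$. Every odd prime supplies such an $m$.

(c) For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [Baker 01]. So there is a conference order $m=n/4-O(n^{0.525})$ with $4m+c\le n$. For this order,
$$m^{2m-13}\ge(n/4)^{n/2}\exp(-O(n^{0.525}\log n)).$$
Apply Theorem 11 and Lemma 3. $\square$

## 4 Conclusions

When $n=4m+c$ for a conference order $m$, each additional unit of weight lets a gate compute a new function, until the weight is within a polynomial factor of the amount that suffices for all threshold functions. We have not proved this polynomial factor for every $n$. By Theorem 11, it would hold for all large $n$ if conference matrices existed in all orders divisible by four, as the skew-Hadamard conjecture predicts. It remains open whether that hypothesis can be avoided, and whether the ratio $M(n)/I(n)$ is bounded.
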